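# The Read Cost of Transform Coding a KV Cache Across Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The key-value (KV) cache of a transformer is stored once but read at every decoding step. Coding each layer separately minimizes the bits read. A single transform across all layers minimizes the bits stored, but makes every layer read the whole cache. We ask how much must be read when storage is within $\varepsilon$ per channel of its minimum, under the attention-aware distortion of Laus et al. For a Gaussian residual stream with $L$ layers and $\varepsilon\ge 1/L$, the least excess over per-layer reading is $\Theta(\log(1/\varepsilon))$ per channel, up to an additive constant. The lower bound covers all encoders, all decoders and all fixed patterns of sharing between layers. For arbitrary Gaussian caches, we also find the exact read cost at minimum storage, and a sharp bound on the storage that one extra bit of reading can save.

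## I. Introduction

Transform coding saves bits by mixing correlated samples. A longer transform saves more, but the decoder must then fetch more coefficients to recover any one sample. Classical rate-distortion theory does not see this second cost, because it reconstructs the whole signal at once.

A KV cache is used one layer at a time, and each layer fetches its part again for every generated token. The stored size limits the context length, while the amount fetched limits the decoding speed.

Laus et al. [1] derive an attention-aware distortion and minimize it by reverse waterfilling. Their method, Attention-Aware Transform Coding (AATC), uses one transform per layer. They contrast it with the global transform of KVTC [2] and leave the extension to a global cache for future work. This comparison suggests a question: *can a cache be as small as under a global transform, and as cheap to read as under per-layer transforms?*

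In general it cannot, but the price is only logarithmic. The contributions are as follows.

- For a residual stream, we determine the trade-off up to constant factors and additive constants, at every water level (Theorem 1).
- The lower bound follows from an inequality that holds for every Gaussian cache and needs only its covariance (Proposition 1).
- We show that an extra bit read saves at most $\rho/(1-\rho)$ stored bits, where $\rho$ is a canonical correlation between layers. This is sharp for Markov layers (Theorem 2).
- We express the least read cost at minimum storage as a convex program (Theorem 3). For a residual stream it jumps from order $\log L$ to order $L$ when zero-bit components appear (Corollary 1).

## II. Related Work

### A. KV Cache Compression

KVTC [2], xKV [3] and BellowsKV [4] store a common representation for many layers. BellowsKV reports cosine similarities above $0.8$ between hidden states of adjacent layers. AQUA-KV [5] predicts each layer from the decoded previous layer, which must therefore be passed along.

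### B. Theoretical Analyses of KV Cache Compression

Haverbeck et al. [6] study minimax token summaries for one head. Bhandari et al. [7] let the query choose the precision at which channels are read. Kim [8] notes that joint coding of layers never needs more rate than separate coding. To our knowledge, the read cost of sharing between layers has not been bounded.

### C. Source Coding with Several Decoders

Our coding model extends the Gray–Wyner network [9] by allowing one message for every subset of decoders. Nayak, Ramaswamy and Rose [10] introduced it to study storage against retrieval in the lossless case, and later designed lossy coders numerically [11].

The exact Gaussian results known to us concern two decoders [12]–[15], or many decoders with a single common message [16]. We use the two-variable theorem of Sula and Gastpar [14] as a tool. Our bounds allow all $2^L-1$ messages.

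Logarithmic trade-offs between redundancy and probes are known for exact prefix sums [17] and for recovering one symbol of a compressed string [18]. Like Pătraşcu and Viola [17], we charge a cost at each of many scales. Those results concern one query to one sequence. Here the encoder can amortize over arbitrarily many tokens, and we bound the excess over the rate-distortion minimum.

Our construction uses finite-range decompositions of Gaussian fields [19], obtained by Bauerschmidt's polynomial method [20].

## III. Preliminaries

Logarithms are natural unless a base is shown. Functions of a symmetric matrix act on its eigenvalues. The canonical correlations of jointly Gaussian $X,X'$ are the singular values of $\Sigma_{XX}^{-1/2}\Sigma_{XX'}\Sigma_{X'X'}^{-1/2}$.

### A. Attention-Aware Transform Coding

After token-dependent factors are dropped, the objective of [1] is a weighted squared error, summed over layers. Key errors are weighted by $\mathbb E[qq^\top]$ and value errors by $\mathbf W_O\mathbf W_O^\top$.

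Multiply a token's key and value at layer $\ell$ by the square roots of these matrices, and stack them into $Y_\ell\in\mathbb R^d$. The objective becomes $\sum_\ell\mathbb E\|Y_\ell-\hat Y_\ell\|^2$. Put $Y=(Y_1,\dots,Y_L)$ and $N=Ld$. Boldface $\mathbf Y$ collects $T$ tokens.

**Assumption 1** (Gaussian cache). Tokens are independent, and $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

Fix a distortion $0<D<\operatorname{tr}\Sigma$. A global transform with ideal quantization stores

$$
S^\star=\min\Big\{\tfrac12\log\frac{\det\Sigma}{\det E'}:\ 0\prec E'\preceq\Sigma,\ \operatorname{tr}E'\le D\Big\}
\tag{1}
$$

per token. The unique minimizer is the reverse waterfilling solution $E=\min(\Sigma,\theta)$, where the water level $\theta$ satisfies $\operatorname{tr}E=D$.

Let $B^\star$ be the value of (1) when the blocks of $\Sigma$ between different layers are set to zero. This is the rate of the AATC architecture with optimal transforms and ideal quantization.

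### B. Storage and Traffic

Group the stored bits according to the set of layers that read them.

**Definition 1** (Cache code). The encoder maps $\mathbf Y$ to messages $W_A$, one for each nonempty $A\subseteq[L]$, with $W_A$ taking $e^{TR_A}$ values. Layer $\ell$ computes $\hat{\mathbf Y}_\ell$ from $\Pi_\ell=(W_A)_{A\ni\ell}$. The distortion is $T^{-1}\mathbb E\|\mathbf Y-\hat{\mathbf Y}\|^2$. The *storage* and the *traffic* are

$$
S=\sum_A R_A,\qquad B=\sum_A|A|\,R_A .
$$

Rates are *achievable* if, for every $\delta>0$, some code exceeds them and the distortion $D$ by at most $\delta$.

Write $W$ for all the messages. The rate-distortion converse gives, at distortion $D$,

$$
I(\mathbf Y;W)\ge TS^\star,\qquad \sum_\ell I(\mathbf Y_\ell;\Pi_\ell)\ge TB^\star .
\tag{2}
$$

Hence $S\ge S^\star$ and $B\ge B^\star$. Per-layer coding attains $(S,B)=(B^\star,B^\star)$, and global coding attains $(S^\star,LS^\star)$.

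**Definition 2** (Excess traffic). For $\varepsilon\ge0$,

$$
x(\varepsilon)=\frac1N\inf\{B-B^\star:\ (S,B)\text{ achievable},\ S\le S^\star+\varepsilon N\}.
$$

### C. Residual Quantization

A matrix is *supported on* $A$ if it vanishes outside the rows and columns of the layers in $A$. The next lemma is an application of the likelihood encoder [21], [22].

**Lemma 1.** *Let $\Sigma=E'+\Gamma_1+\dots+\Gamma_J$, where $E'\succ0$ and $\Gamma_j\succeq0$ is supported on $A_j$. Put $C_j=\Sigma-\Gamma_1-\dots-\Gamma_j$. Then distortion $\operatorname{tr}E'$ is achievable with $J$ messages, where message $j$ is read by $A_j$ and has rate $\frac12\log(\det C_{j-1}/\det C_j)$.*

*Proof.* Draw a codebook with i.i.d. $\mathcal N(0,\Gamma_j)$ symbols, at a slightly larger rate. By the soft covering lemma [21], a uniform codeword plus i.i.d. $\mathcal N(0,C_j)$ noise is within $o(1)$, in total variation, of an i.i.d. $\mathcal N(0,C_{j-1})$ sequence.

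Stage $j$ samples a codeword from the posterior of this experiment, given the current residual, and subtracts it. By induction, the new residual is i.i.d. $\mathcal N(0,C_j)$ up to $o(1)$ in total variation. The codeword vanishes outside $A_j$, so only those layers need it.

The final distortion converges in probability. Projecting each reconstructed layer onto the ball of squared radius $2T\operatorname{tr}\Sigma$ gives the bound in expectation. Finally, fix the encoder's randomness. ∎

Since the residual is nearly Gaussian in total variation, applications of this lemma can be chained, with the projection done once at the end.

## IV. The Storage–Traffic Trade-off

### A. Derivation of the Logarithmic Law

**Assumption 2** (Residual stream). The $d$ channels are independent. Channel $c$ satisfies

$$
\operatorname{Cov}(Y_{\ell c},Y_{\ell' c})=\xi_c\big(\nu_c+\min(\ell,\ell')\big),\qquad \xi_c>0,\ \nu_c\ge0 .
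$$

**Remark 1.** Each channel starts from an embedding of variance $\xi_c\nu_c$ and receives an independent update of variance $\xi_c$ at each layer. The model is an idealization, in which all layers weight the stream alike. Under the condition $\theta\le\min_c\xi_c/4$, no eigenvalue of $\Sigma$ lies below the water level.

**Theorem 1** (Logarithmic law). *Under Assumptions 1 and 2, let $0\le\varepsilon\le1$, $m=\min\{L,1/\varepsilon\}$ and $\kappa=\max\{1,\theta/\min_c\xi_c\}$. There is a constant $C$, depending only on $\kappa$, such that:*

1. *$x(\varepsilon)\ge\frac13\log m-C$.*
2. *If $\theta\le\min_c\xi_c/4$, then $x(\varepsilon)\le2\log m+C$.*
3. *At every water level, $x(\varepsilon)\le C\log(2/\varepsilon)$ for $\varepsilon>0$.*

The lower bound rests on the following inequality, which does not need Assumption 2.

**Proposition 1** (Splitting bound). *Under Assumption 1, put $\tilde\Sigma=\max(\Sigma,\theta)$ and $\tilde B=\frac12\sum_\ell\log\det(\tilde\Sigma_{\ell\ell}/\theta)$. Split $[L]$ recursively in two, in any way, down to single layers. For a split $(U,U')$, let $\rho_k(U,U')$ be the canonical correlations between its two sides under $\tilde\Sigma$. Every achievable pair satisfies*

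$$
B\ge\tilde B+\sum_{(U,U')}\Big(\sum_k\log\big(1+\rho_k(U,U')\big)-\sqrt{d\,|U\cup U'|\,(S-S^\star)}\Big)_+ .
$$

*Proof sketch of Theorem 1.* When storage is nearly minimal, the messages shared by two sets of layers must make those sets nearly independent. For Gaussian variables, this forces the shared messages to tell one side something about the other that its own data do not reveal. Reading that information is wasted traffic, and the waste adds up over the splits.

Now split the layers into even and odd positions, and repeat within each half. Each of the first $\log_2m$ rounds costs a constant per channel. The matching code is described in Section V. Full proofs are in Appendices A and B.

### B. The Two Ends of the Trade-off

**Theorem 2** (Minimum traffic). *Under Assumption 1, let $\rho$ be the largest canonical correlation between $Y_\ell$ and $(Y_1,\dots,Y_{\ell-1})$, maximized over $\ell$. Every achievable pair satisfies*

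$$
B^\star-S\le\frac{\rho}{1-\rho}\,(B-B^\star).
$$

*Suppose also that the layers form a Markov chain, and that per-layer waterfilling gives every component a positive rate. Then the constant is optimal. In that case, for $\mu\ge0$, per-layer coding minimizes $\mu S+B$ if and only if $\mu\rho\le1-\rho$.*

**Theorem 3** (Minimum storage). *Under Assumption 1, the least traffic achievable with $S=S^\star$ is*

$$
\min\ \sum_{s=1}^{L}\frac12\log\frac{\det\Sigma}{\det\big(E+\sum_{|A|<s}\Gamma_A\big)} .
\tag{3}
$$

*The minimum is over matrices $\Gamma_A\succeq0$, supported on $A$, with $\sum_A\Gamma_A=\Sigma-E$.*

**Corollary 1.** *Under Assumptions 1 and 2, let $d=1$, fix $\xi,\nu,\theta$, and let $L\to\infty$. Then $x(0)=\Theta(\log L)$ if $\theta\le\xi/4$, and $x(0)=\Theta(L)$ if $\theta>\xi/4$.*

The proofs are in Appendices C and D.

### C. Interpretation of the Trade-off

Table I compares the available designs. The usual compromise is a dense transform on each group of $n$ layers. It roughly doubles the excess traffic whenever it halves the excess storage. By Theorem 1, an additive constant per halving is both sufficient and necessary.

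**Table I.** Costs per layer for $d=1$, $\nu=0$ and fixed $\theta\le\xi/4$.

| Design | Excess storage | Excess traffic |
|---|---|---|
| Per-layer transforms | $\frac12\log L+O(1)$ | $0$ |
| Groups of $n$ layers, $2\le n\le L/2$ | $\Theta(n^{-1}\log L)$ | $\Theta(n)$ |
| Global transform | $0$ | $\Theta(L)$ |
| Section V | $\le\varepsilon$ | $\le2\log\min\{L,1/\varepsilon\}+O(1)$ |

Theorem 2 says when the per-layer design of AATC is the best possible one. Corollary 1 shows that discarding components, as low-rank methods do, makes exact storage optimality expensive to read. By Theorem 1, a polynomially small storage allowance restores logarithmic cost.

## V. Multiscale Transform Coding

We code each channel separately and rescale it so that $\xi=1$. Call a source with covariance $\nu+\min(\ell,\ell')$ a *walk with offset $\nu$*.

### A. Step 1: Coarse Offsets

Choose a block length $n$. At level $k\ge0$, partition the layers into consecutive blocks of length $2^kn$, the last possibly shorter. The top level is the first one with a single block. Put $t_k=4^kn$.

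Process the blocks from the top down. Suppose the residual at the first layer of a level-$k$ block has variance $u>t_k$. Quantize this one coordinate to error variance $t_k$ by Lemma 1, and subtract the codeword from every layer of the block. If $u\le t_k$, do nothing.

The tolerance $t_k$ grows faster than the variance $2^kn$ accumulated inside a block. As a result, the wasted traffic is summable over the levels.

### B. Step 2: Finite-Range Decomposition

Each bottom block is again a walk. Let $\Sigma$ be its covariance. The matrix $\Lambda=\frac14\Sigma^{-1}$ is tridiagonal, with spectrum in $(0,1]$. Define

$$
\phi_j(\sin^2\alpha)=\frac{\sin^2(2^j\alpha)}{4^j\sin^2\alpha},\qquad P_j(y)=\frac{1-\phi_j(y)}{4y}.
$$

Then $\phi_0=1$ and $\phi_{j+1}=\phi_j(1-4^jy\phi_j)$. For $j\ge1$, the function $P_j$ is therefore a polynomial of degree $2^j-2$. On $(0,1]$ we have $\frac14=P_1\le P_2\le\dots\le1/(4y)$. For $\theta\le\frac14$, all terms of

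$$
\Sigma=\theta I+(\tfrac14-\theta)I+\sum_{j=2}^J(P_j-P_{j-1})(\Lambda)+\big(\Sigma-P_J(\Lambda)\big)
\tag{4}
$$

are thus positive semidefinite.

Cholesky factorization preserves bandwidth. So a positive semidefinite matrix of bandwidth $b$ is a sum of positive semidefinite pieces, each supported on at most $b+1$ consecutive layers. We split the terms of (4) in this way and apply Lemma 1, starting from the last term and working backwards.

For $\theta>\frac14$, we also multiply by a polynomial filter that suppresses the zero-bit components. Appendix B gives the details.

## VI. Limitations and Future Work

The results are information-theoretic. The codes quantize many tokens jointly, and no implementation or experiments are reported. The distortion is the calibrated objective of [1], which approximates the attention error.

In our model, layers read fixed locations and do not pass decoded caches to one another. Predictive schemes such as [5] would need a model that also charges for that exchange.

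The optimal leading constant in Theorem 1 remains open. So does the order of $x(\varepsilon)$ for $0<\varepsilon<1/L$ when there are zero-bit components.

## Appendix

In Appendices A and C we suppress the slack $\delta$ of Definition 1. All bounds there are continuous in it, uniformly in $T$.

### A. Proof of Proposition 1 and the Lower Bound

Let $X,X'$ be jointly Gaussian with canonical correlations $\rho_1,\dots,\rho_n<1$, and let $V$ be any finite-valued random variable. Put

$$
a=I(X;X'\mid V),\qquad b=I(V;X'\mid X)+I(V;X\mid X').
$$

By Sula and Gastpar [14, Theorem 7], there are $\alpha_k\in[0,\rho_k]$ with

$$
a\ge\sum_k\int_0^{\alpha_k}\frac{r\,dr}{1-r^2},\qquad I(X,X';V)\ge\sum_k\int_{\alpha_k}^{\rho_k}\frac{dr}{1-r^2}.
$$

Since $I(X;X')=\sum_k\int_0^{\rho_k}r\,dr/(1-r^2)$, it follows that

$$
I(X;X')-a\le(\max_k\rho_k)\,I(X,X';V).
\tag{5}
$$

The chain rule gives $b=I(X,X';V)-I(X;X')+a$. Hence $b\ge\sum_k\int_{\alpha_k}^{\rho_k}dr/(1+r)$. Using $\sum_k\alpha_k^2\le2a$ and Cauchy–Schwarz, we obtain

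$$
b\ge\sum_k\log(1+\rho_k)-\sqrt{2na}.
\tag{6}
$$

**Step 1: Shared messages separate the layers.** Add independent $\mathcal N(0,\theta I-E)$ noise to each token of $\mathbf Y$, and call the result $\tilde{\mathbf Y}$. Its covariance is $\tilde\Sigma$. Moreover,

$$
\mathbb E\|\tilde{\mathbf Y}-\hat{\mathbf Y}\|^2\le TN\theta,\qquad \tfrac12\log\det(\tilde\Sigma/\theta)=S^\star .
$$

Let $\mathsf P$ be the law of $(W,\tilde{\mathbf Y})$. Under a second law $\mathsf Q$, let the messages be independent and uniform, and let $\tilde{\mathbf Y}$ be the decoder output plus $\mathcal N(0,\theta I)$ noise. Then

$$
\mathrm{KL}(\mathsf P\|\mathsf Q)\le TS-h(\tilde{\mathbf Y})+\tfrac{TN}2\log(2\pi e\theta)=T(S-S^\star).
$$

For a split $(U,U')$, let $V$ consist of the messages read on both sides. Under $\mathsf Q$, the arrays $\tilde{\mathbf Y}_U$ and $\tilde{\mathbf Y}_{U'}$ are independent given $V$. Conditional mutual information is the least divergence from a conditionally independent law. Therefore

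$$
I(\tilde{\mathbf Y}_U;\tilde{\mathbf Y}_{U'}\mid V)\le T(S-S^\star).
\tag{7}
$$

**Step 2: The waste adds up.** Let $\Pi_U$ collect the messages read by some layer of $U$, and put $e(U)=H(\Pi_U\mid\tilde{\mathbf Y}_U)$. By subadditivity,

$$
e(U)+e(U')-e(U\cup U')\ge I(\Pi_U;\tilde{\mathbf Y}_{U'}\mid\tilde{\mathbf Y}_U)+I(\Pi_{U'};\tilde{\mathbf Y}_U\mid\tilde{\mathbf Y}_{U'}).
$$

Both $\Pi_U$ and $\Pi_{U'}$ contain $V$. So the right side is at least $b(U,U')$, the quantity $b$ for $X=\tilde{\mathbf Y}_U$ and $X'=\tilde{\mathbf Y}_{U'}$. Summing over all splits telescopes to $\sum_\ell e(\{\ell\})\ge\sum b(U,U')$. Thus

$$
TB\ge\sum_\ell H(\Pi_\ell)=\sum_\ell I(\Pi_\ell;\tilde{\mathbf Y}_\ell)+\sum_\ell e(\{\ell\})\ge T\tilde B+\sum b(U,U').
$$

The last step uses the Gaussian maximum-entropy bound at total squared error $TN\theta$.

Each $b(U,U')$ is nonnegative. Bound it by (6) and (7), with $n\le Td|U\cup U'|/2$. This proves Proposition 1. ∎

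**Step 3: Facts about walks.** A walk of length $L$ and offset $\nu$ has $\det\Sigma=\nu+1$. Its inverse covariance is the path Laplacian plus $(\nu+1)^{-1}e_1e_1^\top$. By interlacing, and Gershgorin's theorem for $k=L$, the eigenvalues of $\Lambda=\frac14\Sigma^{-1}$ satisfy

$$
\sin^2\frac{(k-1)\pi}{2L}\le y_k\le\sin^2\frac{k\pi}{2L},\qquad 1\le k\le L.
\tag{8}
$$

In particular, $\Sigma\succeq\frac14I$.

Under Assumption 2, the eigenvalues of $E$ therefore lie in $[\theta/(4\kappa),\theta]$. Put $B_1=\frac12\sum_{\ell,c}\log(\xi_c(\nu_c+\ell)/\theta)$. Then

$$
B_1\le\tilde B,\qquad B_1\le B^\star\le B_1+\tfrac N2\log(4\kappa).
\tag{9}
$$

The lower bound on $B^\star$ follows from $D\le N\theta$ and Jensen's inequality. The upper bound follows by giving every coordinate distortion $\theta/(4\kappa)$.

Next, split a walk with $n\ge3$ points into its even and odd positions. Normalize its inverse covariance to unit diagonal, and write the result as $I-G$. Canonical correlations can be computed equally from the covariance or its inverse, so the nonzero $\rho_k$ are the positive eigenvalues of $G$.

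Deleting the two endpoints from $G$ leaves half the adjacency matrix of a path. By interlacing, $\rho_k\ge\cos\frac{k\pi}{n-1}$ for $k\le(n-1)/2$. Comparison with an integral gives

$$
\sum_k\log(1+\rho_k)\ge c_0(n-1)-\log2\ge c_0n-1,
\tag{10}
$$

where

$$
c_0=\frac1\pi\int_0^{\pi/2}\log(1+\cos\omega)\,d\omega=\frac{2\mathrm G}\pi-\frac{\log2}2=0.2365\ldots
$$

and $\mathrm G$ is Catalan's constant. For $n\le2$, the bound $c_0n-1$ is trivial.

**Step 4: Summing over scales.** At depth $j$, split each residue class modulo $2^j$ into its two classes modulo $2^{j+1}$. Consider one channel, and one class with $n\ge2$ elements.

The numbers $1+\rho_k$ are the leading generalized eigenvalues of the covariance relative to its two diagonal blocks. By the min-max principle, discarding the first element of the class can only lower them.

What remains is a rescaled walk with step variance $2^j\xi_c$ and nonnegative offset. Its covariance is at least $2^j\xi_cI/4$. Since $0\preceq\tilde\Sigma-\Sigma\preceq\theta I$, passing from $\Sigma$ to $\tilde\Sigma$ lowers each $1+\rho_k$ by a factor of at most $1+4\kappa2^{-j}$. By (10), this channel and class contribute at least $c_0n-2-2\kappa n2^{-j}$ to the sum of logarithms.

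Sum over the channels and the $2^j$ classes, and apply Cauchy–Schwarz to the square roots in Proposition 1. Depth $j$ contributes at least

$$
N\Big(c_0-\frac{2^{j+1}}L-\kappa2^{1-j}-\sqrt{2^j\varepsilon}\Big).
$$

There are $\lfloor\log_2m\rfloor$ depths with $2^{j+1}\le m$. Over these, the three error terms have bounded geometric sums. Since $c_0/\log2>\frac13$, part 1 of Theorem 1 follows from (9). ∎

### B. Proof of the Upper Bounds

The quantities $D$, $S^\star$ and $B_1$ are additive over channels, and $B_1\le B^\star$. It therefore suffices to treat one walk with $\theta\le\kappa$, and to compare its traffic with $B_1$. Constants depend only on $\kappa$.

**Step 1: One block, $\theta\le\frac14$.** The case $L=1$ is trivial. Otherwise use (4) with $J=\lfloor\log_2L\rfloor$. The rates in Lemma 1 telescope, so the storage is $S^\star$.

The pieces of $(P_j-P_{j-1})(\Lambda)$ have at most $2^j-1$ readers. The terms of (4) beyond $P_j$ have total rate

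$$
r_j=\tfrac12\log\frac{\det\Sigma}{\det P_j(\Lambda)}=-\tfrac12\sum_k\log(1-\phi_j(y_k)).
$$

Summation by parts gives $B\le S^\star+\sum_{j=1}^Jw_jr_j$, with $0\le w_j\le2^j$ and $\sum_jw_j=L-1$.

The recursion for $\phi_j$ gives $1/\phi_{j+1}\ge1/\phi_j+4^jy$. Hence

$$
\frac1{1-\phi_j(y)}\le1+\frac{a_j^2}y,\qquad a_j^2=\frac3{4^j-1}.
$$

By (8), the terms with $k\ge2$ contribute to $r_j$ at most

$$
\frac L\pi\int_0^{\pi/2}\log\Big(1+\frac{a_j^2}{\sin^2\alpha}\Big)d\alpha=L\operatorname{arsinh}a_j\le La_j .
$$

For $k=1$, use $1/y_1\le4\operatorname{tr}\Sigma\le4L(\nu+L)$ and $2^j\le L$. Altogether,

$$
r_j\le La_j+\tfrac12\log(1+\nu/L)+\log(5L/2^j).
\tag{11}
$$

We have $\sum_j2^ja_j\le\sqrt3J+1$ and $\sum_j2^j\log(5L/2^j)=O(L)$. Also, since $\nu+\ell\ge\ell(1+\nu/L)$,

$$
B_1-S^\star=\tfrac12\sum_{\ell=2}^L\log(\nu+\ell)\ge\tfrac{L-1}2\log(1+\nu/L)+\tfrac12\log L! .
$$

Combining these estimates gives

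$$
B\le B_1+L(\gamma\log L+C),\qquad \gamma=\frac{\sqrt3}{\log2}-\frac12=1.9988\ldots<2 .
\tag{12}
$$

**Step 2: One block, $\theta>\frac14$.** Let $C_1\ge1$ be a constant. Let $n\ge L$ be sufficiently large, and put $\tau=C_1/n\le\frac18$. We claim that error covariance $E-\tau I$ is attainable with

$$
S\le S^\star+4L\tau,\qquad B\le\tfrac L2\log(\nu+1)+CL\log n .
\tag{13}
$$

The storage bound holds for any decomposition in Lemma 1, because $E\succeq\frac14I$.

Write $\lambda=1/(4y)$ and $y_0=1/(4\theta)$. We use the polynomial approximation of the sign function [23, Lemma 25]. For $0<\delta\le y_0/2$, it gives a polynomial $p:[0,1]\to[0,1]$ of degree at most $C_0\delta^{-1}\log n$ such that

$$
p\le n^{-3}\text{ on }[y_0,1],\qquad p\ge1-n^{-3}\text{ on }[0,y_0-\delta].
$$

Put $\delta_j=C_02^{-j}\log n$, and call $j$ *fine* if $\delta_j\le y_0/2$. For fine $j$, let $p_j$ be this polynomial for $\delta=\delta_j$. Otherwise let $p_j=0$. For $0\le j\le J=\lfloor\log_2L\rfloor$, define

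$$
\chi_j=1-\prod_{i\le j}(1-p_i),\qquad F_j=(\lambda-\theta)(1-\phi_j)\chi_j+jn^{-2}.
$$

Each $F_j$ is a polynomial in $y$ of degree less than $2^{j+2}$. For $y\le y_0$, its first term increases with $j$. For $y\ge y_0$, its first term lies in $[-\theta(J+1)n^{-3},0]\subseteq[-n^{-2},0]$. Therefore

$$
0=F_0\le F_1\le\dots\le F_J\le(\lambda-\theta)_++\tau .
$$

Evaluate the successive differences at $\Lambda$, split them into pieces as before, and apply Lemma 1. This gives $B\le\sum_{j=0}^Jw'_jr'_j$, where $0\le w'_j\le2^{j+3}$, $\sum_jw'_j=L$, and

$$
r'_j=\tfrac12\sum_k\log\frac{\lambda_k}{\min(\lambda_k,\theta)-\tau+F_j(y_k)} .
$$

For every $j$, we have $r'_j\le r'_0\le\frac12\log(\nu+1)+CL$. We use this for the indices that are not fine, whose total weight is $O(\log n)$.

For fine $j$, the denominator is at least

$$
(1-4\tau)(1-\phi_j)\big[\min(\lambda,\theta)+(\lambda-\theta)_+\chi_j\big].
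$$

Outside the interval $y\in(y_0-\delta_j,y_0)$, the bracket is at least $(1-n^{-3})\lambda$. Inside it, the bracket is at least $(1-\delta_j/y_0)\lambda$. By (8), the interval contains at most $L\sqrt{\delta_j}+2$ of the $y_k$. Hence

$$
r'_j\le r_j+C+CL\delta_j^{3/2}.
$$

Now (13) follows from (11) and $\sum_{j\text{ fine}}2^j\delta_j^{3/2}=O(\log n)$.

**Step 3: The coarse offsets.** Let $2\le n<L$, and run the procedure of Section V-A. Each encoder sees only the first coordinate of its block, which is independent of the later steps. So the residual on the block remains a walk, up to vanishing total variation. At the bottom level, its offset is at most $n$.

The top message has rate at most $\frac12\log(\nu+1)$. A level-$k$ block below the top starts with variance at most $t_{k+1}+2^kn$. Its message therefore has rate at most $\frac12\log(4+2^{-k})$. There are at most $4L/n$ such blocks, so this pass stores at most

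$$
\tfrac12\log(\nu+1)+CL/n .
\tag{14}
$$

Suppose layer $\ell$ reads some message, and let $k_0$ be the highest level at which it does. Its total read rate is at most

$$
\tfrac12\log\frac{\nu+\ell}{4^{k_0}n}+\sum_{k<k_0}\tfrac12\log(4+2^{-k})\le\tfrac12\log\frac{\nu+\ell}n+\tfrac14 ,
$$

and its residual variance is at most $2n$. If it reads nothing, its variance is unchanged. In both cases,

$$
(\text{rate read})+\tfrac12\log(\text{residual variance})\le\tfrac12\log(\nu+\ell)+1 .
\tag{15}
$$

**Step 4: Assembly.** For $\varepsilon=0$, part 2 is (12). Otherwise take $n=\lceil C_2\varepsilon^{-1}\log(2/\varepsilon)\rceil$, with the large constant $C_2$ chosen last. If $n\ge L$, apply Step 1 or Step 2 to the whole walk. If $n<L$, apply Step 3, and then Step 1 or Step 2 to each bottom block.

We check the distortion and storage in the second case. By (8), for bounded monotone $f$, a walk of length $L'$ satisfies $\operatorname{tr}f(\Sigma)=L'\bar f+O(\sup|f|)$. The constant $\bar f$ depends on neither the length nor the offset.

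Apply this on $[\frac14,\infty)$ to $\min(\lambda,\theta)$ and to its logarithm. The sums over blocks of $\operatorname{tr}E$ and $\log\det E$ differ from their values for the whole walk by $O(L/n)$. For $\theta\le\frac14$ they agree exactly. For $\theta>\frac14$, choose $C_1$ so that the reduction $\tau L$ covers the excess distortion.

Each bottom block has log-determinant at most $\log(n+1)$. Together with (14), this gives

$$
S\le S^\star+CLn^{-1}\log n\le S^\star+\varepsilon L .
$$

For $\theta\le\frac14$, (12) and (15) give $B\le B_1+L(\gamma\log\min\{L,n\}+C)$. Since $\gamma<2$, part 2 follows. For $\theta>\frac14$, (13) and (15) give $B\le B_1+CL\log n$. The two cases together prove part 3. ∎

### C. Proof of Theorem 2

Fix $\ell$, and put $X=\mathbf Y_{[\ell-1]}$ and $X'=\mathbf Y_\ell$. Let $V$ consist of the messages in $\Pi_\ell$ that an earlier layer also reads. Let $o_\ell$ be their total rate, and let $n_\ell$ be the rate of the rest of $\Pi_\ell$. Then $\sum_\ell n_\ell=S$ and $\sum_\ell o_\ell=B-S$.

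Put $e_\ell=H(\Pi_{[\ell]}\mid\mathbf Y_{[\ell]})$ and $e_0=0$. Since $V$ is part of both $\Pi_{[\ell-1]}$ and $\Pi_\ell$,

$$
e_\ell-e_{\ell-1}\le H(\Pi_\ell\mid V,X')-I(V;X'\mid X),
$$

$$
I(X';\Pi_\ell)+H(\Pi_\ell\mid V,X')=I(X';V)+H(\Pi_\ell\mid V)\le I(X';V)+Tn_\ell .
$$

By (5),

$$
I(X';V)-I(X';V\mid X)=I(X;X')-I(X;X'\mid V)\le\rho To_\ell .
$$

Thus $I(\mathbf Y_\ell;\Pi_\ell)+e_\ell-e_{\ell-1}\le T(n_\ell+\rho o_\ell)$. Summing over $\ell$ and using (2) gives $B^\star\le S+\rho(B-S)$, which is the stated inequality.

For sharpness, the Markov property implies that $\rho$ is attained by unit-variance canonical variates $u,u'$ of two adjacent layers. Put $g=(u+u')/\sqrt{2+2\rho}$, and let $\beta$ be the covariance vector of these two layers with $g$. Apply Lemma 1 to the pair with $\Gamma=(1-e^{-2w})\beta\beta^\top$. This sends a shared message of rate $w$.

Either layer explains a fraction $(1+\rho)/2$ of the variance of $g$. The determinant of its covariance is therefore multiplied by $1-\frac{1+\rho}2(1-e^{-2w})$. For small $w$, all eigenvalues remain above the per-layer water level. Coding the residuals layer by layer gives

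$$
S=B^\star-\rho w+O(w^2),\qquad B=B^\star+(1-\rho)w+O(w^2).
$$

This proves sharpness, and it lowers $\mu S+B$ when $\mu\rho>1-\rho$. When $\mu\rho\le1-\rho$, the inequality and $B\ge B^\star$ give $\mu S+B\ge(1+\mu)B^\star$. ∎

### D. Proofs of Theorem 3 and Corollary 1

List the nonempty subsets as $A_1,\dots,A_J$ in order of decreasing size, and write $W_j,R_j$ for their messages and rates. Note that

$$
B=\sum_{s=1}^L\sum_{|A|\ge s}R_A .
$$

Lemma 1, applied in this order, attains (3).

For the converse, take a sequence of codes whose rates converge, with storage tending to $S^\star$ and distortion at most $D+o(1)$. Write $\|Z\|_T^2=T^{-1}\mathbb E\|Z\|^2$. Constants here may depend on $\Sigma$ and $L$.

**Step 1: Consequences of minimum storage.** By (2), $\sum_jH(W_j)-H(W)=T\,o(1)$. Hence $I(W_j;W_{\ne j})=T\,o(1)$ for each $j$.

The rate-distortion converse also shows that $\mathbb E[\mathbf Y\mid W]$ has distortion at least $D-o(1)$. By orthogonality,

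$$
\|\hat{\mathbf Y}-\mathbb E[\mathbf Y\mid W]\|_T=o(1).
\tag{16}
$$

**Step 2: A message barely affects the layers that do not read it.** Small mutual information alone does not control conditional means. We therefore add a weak side observation, in the spirit of wringing [24] and pinning [25].

Let $Z_\ell^t$ be the path $(s\hat{\mathbf Y}_\ell+\beta_\ell(s))_{s\le t}$, where the $\beta_\ell$ are independent standard Brownian motions. Put $Z^t=(Z_\ell^t)_\ell$. Then $I(W;Z^t)\le CtT$. Define

$$
M_j^t=\mathbb E[\hat{\mathbf Y}\mid W_{\le j},Z^t],\qquad \Phi(t)=\sum_{j=0}^J\|M_j^t\|_T^2 .
$$

The function $\Phi$ is nondecreasing and bounded. Fix $0<\eta<\frac12$. By the pigeonhole principle, some $t'\in\{\eta,\eta^2,\dots,\eta^{\lceil1/\eta\rceil}\}$ satisfies

$$
\Phi(t')-\Phi(t)\le C\eta,\qquad t=\eta t' .
\tag{17}
$$

Let $\ell\notin A_j$. Then $\hat{\mathbf Y}_\ell$ is a function of $W_{\ne j}$, so

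$$
I(W_j;Z_\ell^{t'}\mid W_{<j},Z^t)\le I(W_j;W_{\ne j},Z^t)\le T(Ct+o(1)).
$$

The I-MMSE identity [26] states that the derivative of mutual information in signal-to-noise ratio is half the minimum mean squared error. Apply it with and without conditioning on $W_j$. The left side above then equals

$$
\frac T2\int_t^{t'}\big\|\mathbb E[\hat{\mathbf Y}_\ell\mid W_{\le j},Z^t,Z_\ell^s]-\mathbb E[\hat{\mathbf Y}_\ell\mid W_{<j},Z^t,Z_\ell^s]\big\|_T^2\,ds .
$$

So the integrand is at most $C\eta+o(1)$ for some $s$.

The observation $(Z^t,Z_\ell^s)$ lies between $Z^t$ and $Z^{t'}$. By (17), dropping $Z_\ell^s$ moves each conditional mean by at most $\sqrt{C\eta}$. Therefore

$$
\|(M_j^t-M_{j-1}^t)_\ell\|_T^2\le C\eta+o(1)\qquad(\ell\notin A_j).
\tag{18}
$$

**Step 3: Extracting the decomposition.** Let $C_j$ be the error covariance of $\mathbb E[\mathbf Y\mid W_{\le j},Z^t]$, averaged over tokens. Then $\Sigma\succeq C_0\succeq\dots\succeq C_J$ and $\operatorname{tr}C_J\le D+o(1)$. The Gaussian maximum-entropy bound gives

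$$
\tfrac12\log\frac{\det\Sigma}{\det C_j}\le R_1+\dots+R_j+C\eta+o(1).
\tag{19}
$$

By (16) and the tower property, these conditional means are within $o(1)$ of $M_j^t$. So (18) bounds the trace of the $\ell$-th diagonal block of $C_{j-1}-C_j$, for every $\ell\notin A_j$.

Take subsequential limits, first along the codes and then as $\eta\to0$. For $j=0$, (19) forces $C_0=\Sigma$. For $j=J$, it forces $C_J=E$, by uniqueness in (1).

The matrices $\Gamma_{A_j}=C_{j-1}-C_j$ are positive semidefinite, with zero diagonal blocks outside $A_j$. They are thus supported on $A_j$, and feasible in (3). For each $s$, apply (19) at the last $j$ with $|A_j|\ge s$. Summing over $s$ proves Theorem 3. ∎

*Proof of Corollary 1.* The case $\theta\le\xi/4$ is contained in Theorem 1. Let $\theta>\xi/4$, and let $z$ be the number of eigenvalues of $\Sigma$ that are at most $\theta$. By (8), both $z$ and $S^\star$ are $\Theta(L)$.

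The matrix $\Sigma^{-1}$ is tridiagonal with negative off-diagonal entries. By the Gantmacher–Krein oscillation theorem [27], a nonzero combination of the leading $k$ eigenvectors of $\Sigma$ has at most $k-1$ zero entries.

In (3), the range of every $\Gamma_A$ lies in the span of the leading $L-z$ eigenvectors. Hence $\Gamma_A=0$ whenever $|A|\le z$. The minimum traffic therefore lies between $(z+1)S^\star$ and $LS^\star$. Since $B^\star=O(L\log L)$, the claim follows. ∎
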